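# A Converse Simulation Theorem for Koopman-like Lifted Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspeel and Ozay proved that simulation between lifted systems implies containment of their behaviors. This paper proves a quantitative converse. Consider an affine lifted system with $m$ added observables and a bounded, full-dimensional disturbance polytope. If it contains the behavior of a non-blocking system that never leaves its domain, and that system is either unlifted (with arbitrary nonlinear dynamics) or affine, then it simulates that system once the disturbance set is inflated by a factor $O(m\log^{3/2}(m+1))$. The constant is absolute, and a factor linear in $m$ is sometimes necessary. Unlifted systems that leave the domain are also treated, provided that exit points are matched and unavoidable exits occur within bounded time.

**Keywords:** Simulation relation, Behavior containment, Koopman operator, Nonlinear control.

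## 1. Introduction

A finite-dimensional Koopman model represents a nonlinear system by affine dynamics in a larger state space, with a bounded disturbance absorbing the modeling error. A controller designed on the model is correct for the original system as soon as the model can reproduce all of its trajectories. This property concerns whole trajectories, so it is usually certified by a one-step condition. It is then important to know how much the certificate loses.

One-step conditions underlie approximate immersions (Wang et al., 2023) and Koopman over-approximations (Balim et al., 2023). Aspeel and Ozay (2024) unified them through a simulation preorder, proved that it implies behavior containment, and gave sufficient conditions to verify it. They gave no converse. The obstacle is classical: containment lets the model choose its disturbance with knowledge of the future, while simulation does not. For general transition systems, completeness is recovered by also allowing backward simulations (Lynch and Vaandrager, 1995). For linear systems measured in energy, causal factorization is described by the theorems of Arveson (1975) and Leech (2014). Energy is also the criterion in the system comparison of Pirastehzad et al. (2023), and in the comparison of causal with clairvoyant controllers by Goel and Hassibi (2021). These results do not give pointwise bounds on the disturbance. The known link between the two settings is the inequality of Boyd and Doyle (1987) between peak and RMS gains.

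Here the simulation preorder is kept unchanged, and we ask how much the disturbance set must grow for containment to become simulation. To our knowledge, no bound depending only on dimension was previously available.

*Contribution:* Let the model be affine, with $m$ added observables and a bounded, full-dimensional polytope $W$ of disturbances. We introduce a property called covering, which lies between simulation and containment. For non-blocking systems of finite exit depth $\kappa$, covering implies simulation after adding $(c(m)+\kappa)(W-W)$ to $W$, where $c(m)=O(m\log^{3/2}(m+1))$ (Theorem 2). For unlifted or affine systems that stay in their domain, behavior containment alone suffices (Corollary 3). The bound does not depend on the matrices, the lifting functions, the shape of $W$, or the dimension of the simulated system. It is optimal up to the logarithmic factor (Theorem 9).

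*Notation:* The symbol $\oplus$ is the Minkowski sum, $*$ is convolution, and $\delta=(I,0,0,\dots)$. The adjoint, operator norm and Frobenius norm of a matrix are $X^*$, $\|X\|$ and $\|X\|_F$. For a matrix sequence $\Omega=(\Omega_t)_{t\ge0}$, set
$$\|\Omega\|_1=\sum_t\|\Omega_t\|_F,\qquad \|\Omega\|_2^2=\sum_t\|\Omega_t\|_F^2,\qquad \hat\Omega(\omega)=\sum_t\Omega_t\omega^{-t}.$$
For functions of $\omega$, the norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are taken on the unit circle with normalized measure. We write $a\lesssim b$ if $a\le Kb$ for an absolute constant $K$. Eigenvalues are counted with multiplicity.

## 2. Background on Lifted Systems and Behaviors

This section recalls the framework of Aspeel and Ozay (2024). All systems share an output set $\mathcal X\subseteq\mathbb R^{n_{\mathcal X}}$ and a nonempty input set $\mathcal U$.

**Definition 1.** A *lifted system* $\mathsf{LS}_{\mathcal Y}$ consists of a lifting $\psi_{\mathcal Y}:\mathbb R^{n_{\mathcal X}}\to\mathbb R^{n_{\mathcal Y}}$, set-valued dynamics $f_{\mathcal Y}:\mathbb R^{n_{\mathcal Y}}\times\mathcal U\rightrightarrows\mathbb R^{n_{\mathcal Y}}$, and an output map $g_{\mathcal Y}$ with $g_{\mathcal Y}\circ\psi_{\mathcal Y}=\mathrm{id}$. Its *domain* is $\mathcal D_{\mathcal Y}=g_{\mathcal Y}^{-1}[\mathcal X]$. It is

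- *unlifted* if $\psi_{\mathcal Y}$ and $g_{\mathcal Y}$ are the identity;
- *affine* if $g_{\mathcal Y}$ is linear and $f_{\mathcal Y}(y,u)=A_{\mathcal Y}y+B_{\mathcal Y}u\oplus W_{\mathcal Y}$ for a polyhedron $W_{\mathcal Y}$;
- *non-blocking* if $f_{\mathcal Y}$ has nonempty values on $\mathcal D_{\mathcal Y}\times\mathcal U$.

Only non-blocking systems are considered below.

**Definition 2.** A *run* of length $T\le\infty$ is a sequence of states and inputs with $y(t)\in\mathcal D_{\mathcal Y}$ and $y(t+1)\in f_{\mathcal Y}(y(t),u(t))$ for $0\le t<T$. Its *trace* consists of its inputs and outputs, including the final output if $T<\infty$. A run is *initialized* if $y(0)\in\psi_{\mathcal Y}(\mathcal X)$, and its states are then *reachable*.

The *behavior* $\mathcal B[\mathsf{LS}_{\mathcal Y}]$ consists of the traces of infinite initialized runs, together with the traces of initialized runs ending outside the domain, with their final output deleted.

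**Definition 3.** $\mathsf{LS}_{\mathcal Z}$ *simulates* $\mathsf{LS}_{\mathcal Y}$, written $\mathsf{LS}_{\mathcal Y}\preceq\mathsf{LS}_{\mathcal Z}$, if some $\rho:\mathbb R^{n_{\mathcal Z}}\rightrightarrows\mathbb R^{n_{\mathcal Y}}$ satisfies
$$
\begin{aligned}
\psi_{\mathcal Y}(x)&\in\rho(\psi_{\mathcal Z}(x))&&\text{for }x\in\mathcal X,\\
f_{\mathcal Y}(\rho(z),u)&\subseteq\rho(f_{\mathcal Z}(z,u))&&\text{for }(z,u)\in\mathcal D_{\mathcal Z}\times\mathcal U,\\
g_{\mathcal Y}(\rho(z))&\subseteq\{g_{\mathcal Z}(z)\}&&\text{for }z\in\mathbb R^{n_{\mathcal Z}}.
\end{aligned}\tag{1}
$$

The original definition has a fourth condition, which is vacuous for non-blocking systems. Theorems 3 and 4 of Aspeel and Ozay (2024) show that simulation implies $\mathcal B[\mathsf{LS}_{\mathcal Y}]\subseteq\mathcal B[\mathsf{LS}_{\mathcal Z}]$, and the same containment under every output-feedback policy. These two conclusions are equivalent, since a policy may depend on time alone. We therefore discuss only the first.

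## 3. From Behaviors to Simulations

We first define covering and inflation, then prove the main theorem, and finally specialize it to unlifted and affine systems.

### 3.1 Covering and inflation

**Assumption 1.** $\mathsf{LS}_{\mathcal Y}$ is non-blocking. $\mathsf{LS}_{\mathcal Z}$ is affine, with $f_{\mathcal Z}(z,u)=Az+Bu\oplus W$ and $g_{\mathcal Z}(z)=Cz$, and $W$ is a bounded, full-dimensional polytope.

Put $m=n_{\mathcal Z}-n_{\mathcal X}=\dim\ker C$ and $\Delta=W\oplus(-W)$. For $\lambda\ge0$, the *inflated system* $\mathsf{LS}_{\mathcal Z}^{\lambda}$ is obtained by replacing $W$ with $W\oplus\lambda\Delta$. If $W=-W$, this set is $(1+2\lambda)W$. Throughout,
$$c(m)=c_0\,m\log^{3/2}(m+1),$$
where $c_0$ is a sufficiently large absolute constant.

**Definition 4.** A state $z$ *covers* a state $y$ if the trace of every finite run from $y$ is the trace of a run from $z$. The system $\mathsf{LS}_{\mathcal Z}$ *covers* $\mathsf{LS}_{\mathcal Y}$ if $\psi_{\mathcal Z}(x)$ covers $\psi_{\mathcal Y}(x)$ for every $x\in\mathcal X$, and every reachable state of $\mathsf{LS}_{\mathcal Y}$ is covered by some state.

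Covering imposes no causality. Since $W$ is compact, a diagonal argument shows that a state covering $y$ also matches all infinite runs from $y$.

**Definition 5.** A state is *viable* if an infinite run starts from it. The *exit depth* $\kappa$ of $\mathsf{LS}_{\mathcal Y}$ is the supremum, over initialized runs, of the number of times at which the state is not viable.

Thus $\kappa=0$ exactly when no initialized run leaves the domain. For an unlifted system, $\kappa\le1$ whenever $\mathcal X$ is controlled invariant.

### 3.2 Covering implies simulation

Some changes of the disturbance leave the output unchanged.

**Definition 6.** A sequence in $\mathbb R^{n_{\mathcal Z}}$ is *silent* if it equals $(e(t+1)-Ae(t))_{t\ge0}$ for some $e$ with values in $\ker C$ and $e(0)=0$. Two sequences are *equivalent*, written $r\sim r'$, if their difference is silent. A finite sequence $r(0),\dots,r(T)$ is *admissible* if, for every $t\le T$, the sequence $(r(t),\dots,r(T),0,0,\dots)$ is equivalent to one with values in $\Delta$.

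Silent sequences form a linear space that is closed under delay. The next result is proved in Section 4.

**Theorem 1.** *Under Assumption 1 with $m\ge1$, there are matrices $Q_0,Q_1,\dots$, depending only on $A$, $C$ and $W$, such that*

1. *$(Q_tv)_{t\ge0}\sim(v,0,0,\dots)$ for every vector $v$;*
2. *$\sum_{t=0}^TQ_t\,r(T-t)\in c(m)\Delta$ for every admissible $r(0),\dots,r(T)$.*

Applying this causal filter to the modeling error gives the main theorem.

**Theorem 2.** *Under Assumption 1,*
$$\mathsf{LS}_{\mathcal Y}\preceq\mathsf{LS}_{\mathcal Z}\ \Longrightarrow\ \mathsf{LS}_{\mathcal Z}\text{ covers }\mathsf{LS}_{\mathcal Y}\ \Longrightarrow\ \mathcal B[\mathsf{LS}_{\mathcal Y}]\subseteq\mathcal B[\mathsf{LS}_{\mathcal Z}].$$
*Conversely, if $\mathsf{LS}_{\mathcal Z}$ covers $\mathsf{LS}_{\mathcal Y}$ and $\kappa<\infty$, then $\mathsf{LS}_{\mathcal Y}\preceq\mathsf{LS}_{\mathcal Z}^{\,c(m)+\kappa}$.*

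**Proof.** Induction using (1) shows that $z$ covers every $y\in\rho(z)$, and that every reachable state lies in some $\rho(z)$. This gives the first implication. The second holds because covering matches both finite and infinite traces.

For the converse, choose a covering state $\hat z(y)$ for each reachable $y$, with $\hat z(\psi_{\mathcal Y}(x))=\psi_{\mathcal Z}(x)$ for $x\in\mathcal X$. If $m=0$, the output determines the state of $\mathsf{LS}_{\mathcal Z}$, so $\rho=\hat z^{-1}$ satisfies (1). Assume $m\ge1$ and fix $w_0\in W$. The *residual* of a transition $(y,u,y^+)$ from a reachable state is
$$r=\hat z(y^+)-A\hat z(y)-Bu-w_0 .$$

We use the following statement (**R**): the residuals of any run from a reachable state can be moved into $W-w_0$, throughout that run, by adding a silent sequence. To prove it, let $z(\cdot)$ be a run with the same trace starting at $\hat z(y(0))$, and take $e(t)=z(t)-\hat z(y(t))$.

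Assign to each transition a *response* $q\sim(r,0,0,\dots)$ as follows.

- If $y^+$ is viable, let $q(t)=Q_tr$.
- Otherwise, choose a longest run from $y^+$, of length $n<\kappa$. Apply (**R**) to this run preceded by the transition. Apply it also to the run alone, and delay the result by one step. Subtracting, and using $0\in W-w_0$, gives a response with $q(t)\in\Delta$ for $t\le n$.

Along an initialized run, let $r(s)$ and $q_s$ be the residual and response of transition $s$. Put $w(t)=\sum_{s\le t}q_s(t-s)$. We claim that $w(t)\in(c(m)+\kappa)\Delta$.

Among transitions $0,\dots,t$, those ending in viable states come first. Say they are $0,\dots,t_0-1$. If $t_0>0$, continue from $y(t_0)$ by an infinite run. Applying (**R**) from times $s<t_0$ and $t_0$, and subtracting, shows that $(r(0),\dots,r(t_0-1),0,\dots,0)$ is admissible. By Theorem 1, these transitions together contribute an element of $c(m)\Delta$. At most $\kappa$ transitions remain. Each contributes an element of $\Delta$, because $t-s$ is at most the length of a longest run from $y(s+1)$. This proves the claim.

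By construction, $w(t)=r(t)+e(t+1)-Ae(t)$ with $e(0)=0$ and $e(t)\in\ker C$. Hence $z(t)=\hat z(y(t))+e(t)$ satisfies
$$z(t+1)=Az(t)+Bu(t)+w_0+w(t).$$
It is an initialized run of $\mathsf{LS}_{\mathcal Z}^{c(m)+\kappa}$ with the given trace, and $z(t)$ depends only on the run up to $y(t)$.

Declare $y\in\rho(z)$ when $(y,z)=(y(T),z(T))$ for some finite initialized run. The first and third conditions in (1) are immediate. The second follows by extending that run by one transition. ∎

### 3.3 Simulating unlifted and affine systems

The states of an unlifted system that lie in the domain are all initial states. Covering therefore means exactly that all finite initialized traces are reproduced, and Theorem 2 applies whenever this holds and $\kappa<\infty$. When $\kappa=0$, the hypothesis can be stated using behaviors alone.

**Corollary 3.** *Let Assumption 1 hold. Suppose that no initialized run of $\mathsf{LS}_{\mathcal Y}$ leaves its domain and that $\mathcal B[\mathsf{LS}_{\mathcal Y}]\subseteq\mathcal B[\mathsf{LS}_{\mathcal Z}]$.*

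1. *If $\mathsf{LS}_{\mathcal Y}$ is unlifted, then $\mathsf{LS}_{\mathcal Y}\preceq\mathsf{LS}_{\mathcal Z}^{\,c(m)}$.*
2. *If $\mathsf{LS}_{\mathcal Y}$ is affine, then $\mathsf{LS}_{\mathcal Y}\preceq\mathsf{LS}_{\mathcal Z}^{\,1+3c(m)}$.*

**Proof.** Every finite initialized run extends to an infinite one, so $\psi_{\mathcal Z}(x)$ covers $\psi_{\mathcal Y}(x)$. Theorem 2 gives part 1.

For part 2, let $y$ be reachable. Choose an infinite initialized run through $y$ and a matching run of $\mathsf{LS}_{\mathcal Z}$. Let $z$ be the state matched with $y$, and let $\gamma$ be the continuation from $y$.

Take any finite run $\gamma'$ from $y$. Apply the inputs and disturbances of $\gamma$, and separately those of $\gamma'$, at one common initial state. This gives two initialized runs, since the domain is never left. By linearity, their traces differ exactly as those of $\gamma'$ and $\gamma$ do.

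Match both in $\mathsf{LS}_{\mathcal Z}$, and add the difference of the matching runs to the continuation from $z$. The result starts at $z$, has the trace of $\gamma'$, and has disturbances in $W\oplus\Delta$. Thus $\mathsf{LS}^1_{\mathcal Z}$ covers $\mathsf{LS}_{\mathcal Y}$. The difference set of $W\oplus\Delta$ is $3\Delta$, so Theorem 2 concludes the proof. ∎

## 4. Constructing the Filter

This section proves Theorem 1. We collect some estimates, reduce the theorem to a statement about a lossless system, and prove that statement by splitting the spectrum. Write $\mathcal L=\log(2m)$.

### 4.1 Hankel and Blaschke estimates

For $|a|<1$, call $\varepsilon_a=1-|a|$ the *gap* of $a$. Let
$$\beta_a(\omega)=\frac{|a|}{a}\,\frac{a-\omega}{1-\bar a\omega},\qquad \beta_0(\omega)=\omega,\qquad \beta_\Lambda=\prod_{a\in\Lambda}\beta_a .$$
On the unit circle $|\beta_\Lambda|=1$, and direct computation gives
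$$|1-\beta_\Lambda(\omega)|\le\sum_{a\in\Lambda}\frac{2\varepsilon_a}{|\omega-a|},\qquad \|1-\beta_\Lambda\|_2^2=2-2\prod_{a\in\Lambda}|a|\le2\sum_{a\in\Lambda}\varepsilon_a.\tag{2}$$

Jackson's theorem states that a $K$-Lipschitz function on the circle is within $O(K/d)$ of a trigonometric polynomial of degree $d$. Suppose $|\Lambda|\le2m$ and all gaps in $\Lambda$ are at least $\eta$. Then $|\beta_\Lambda'|\le4m/\eta$ on the circle. Approximating $\overline{\beta_\Lambda}$ gives, for each $d\ge1$, a polynomial $p$ with
$$\|\omega^d-\beta_\Lambda p\|_\infty\lesssim m/(d\eta).\tag{3}$$

Now let $\Omega_t=\tilde H\tilde F^t\tilde G$, where $\tilde F$ is Schur stable of size at most $2m$, with spectrum $\tilde\Sigma$. For a rational function $h=\sum_i h_i\omega^i$ without poles in the closed disc, define
$$(h\cdot\Omega)_t=\sum_ih_i\Omega_{t+i}=\tilde H\tilde F^th(\tilde F)\tilde G .$$
In particular, $\omega^k\cdot\Omega$ is the tail of $\Omega$ from time $k$.

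Suppose that $\beta_{\tilde\Sigma\setminus\Lambda}$ divides $h$, which always holds for $\Lambda=\tilde\Sigma$. By triangularization, the range of $\beta_{\tilde\Sigma\setminus\Lambda}(\tilde F)$ is an invariant subspace whose spectrum is contained in $\Lambda$. Hence the columns of $h\cdot\Omega$ lie in a space of sequences of dimension at most $|\Lambda|$, independent of $h$. Moreover,
$$\|h\cdot\Omega\|_1\le2|\Lambda|\,\|h\hat\Omega\|_\infty,\qquad \sum_t(t+1)\|(h\cdot\Omega)_t\|_F^2\le|\Lambda|\,\|h\hat\Omega\|_\infty^2.\tag{4}$$

Indeed, the block Hankel matrix of $h\cdot\Omega$ has rank at most $|\Lambda|$ and is a corner of multiplication by $h\hat\Omega$. Bounding its Frobenius norm gives the second inequality. Its trace norm bounds the sum of the norms of its diagonal blocks, and also that of its first superdiagonal blocks. This gives the first inequality, following Boyd and Doyle (1987).

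If $\Omega$ has $m$ columns, Parseval's identity also gives
$$\|h\cdot\Omega\|_2\le\min\big\{\|h\|_\infty\|\Omega\|_2,\ \sqrt m\,\|h\|_2\|\hat\Omega\|_\infty\big\}.\tag{5}$$

### 4.2 Reduction to a lossless system

Write $\Delta=\{v:|\varphi_i v|\le1\text{ for all }i\}$, with finitely many $i$. For a filter $Q$, let $\gamma_i(Q)$ be the supremum of $|\varphi_i\sum_{t\le T}Q_tr(T-t)|$ over all admissible sequences.

It suffices to find, for every strictly positive probability vector $\mu$, a filter with property 1 of Theorem 1 and
$$[Q]:=\sum_i\mu_i\gamma_i(Q)\le c,\tag{6}$$
where $c\lesssim m\mathcal L^{3/2}$ does not depend on $\mu$. To see this, consider the real vectors dominating $(\gamma_i(Q))_i$ for some $Q$ with property 1. They form a nonempty convex set. If none has all entries below $3c$, separation gives a probability vector whose scalar product with each of them is at least $3c$. Averaging this vector with the uniform one contradicts (6).

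Fix $\mu$ and equip $\mathbb R^{n_{\mathcal Z}}$ with the Euclidean norm $|v|^2=\sum_i\mu_i|\varphi_iv|^2$. Then $|v|\le1$ on $\Delta$, and $\sum_i\mu_i\|\varphi_iX\|\le\|X\|_F$ for every matrix $X$.

The following lemma is the standard linear-quadratic construction of an inner factor.

**Lemma 4.** *There is a real isometry $\begin{bmatrix}F&G\\H&J\end{bmatrix}$, with $F$ Schur stable of size at most $m$ and $G$ having $m$ columns, such that the silent sequences are exactly the outputs of*
$$\xi(t+1)=F\xi(t)+Gv(t),\qquad w(t)=H\xi(t)+Jv(t),\qquad \xi(0)=0.$$
*If $w$ is bounded, so is $\xi$.*

**Proof.** For $e\in\ker C$, let $\Pi_T(e)$ be the minimum of $\sum_{t<T}|e(t+1)-Ae(t)|^2$ over sequences in $\ker C$ starting at $e$. These quadratic forms increase with $T$ and are bounded by $|Ae|^2$. Their limit satisfies
$$\Pi(e)=\min_{e^+\in\ker C}\big(|e^+-Ae|^2+\Pi(e^+)\big).$$
Let $e^+=De$ be the minimizer, and put $w=e^+-Ae$. Completing the square gives
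$$|w|^2+\Pi(e^+)=\Pi(e)+|v|^2,$$
where $v\in\mathbb R^m$ is $e^+-De$ in suitable coordinates.

Taking $v=0$ shows that $D$ preserves $\ker\Pi$ and that $D-A$ vanishes there. The system therefore descends to $\ker C/\ker\Pi$, with norm $\sqrt\Pi$, where it is an isometry. For zero input, $\Pi(e(T))\le\Pi(e(0))-\Pi_T(e(0))\to0$, so $F$ is stable. Finally, $\Pi\le2\Pi_T$ for some $T$, so $|\xi(t)|^2\le2\sum_{i<T}|w(t+i)|^2$. ∎

Let $N_0=J$ and $N_t=HF^{t-1}G$ for $t\ge1$. Then $\hat N$ is isometric on the circle. For a complex matrix $Y$ of the same size as $G$, put
$$b(Y)=\sum_{t\ge0}\|HF^tY\|_F,\qquad E(Y)_t=HF^t\sum_{s\ge0}F^sGY^*F^{*s}H^* .$$
The matrices $HF^th(F)G$ are Fourier coefficients of $\omega h\hat N$. Hence (4) and the second bound in (5) hold for this sequence with $\hat N$ in place of $\hat\Omega$. In particular, $b(h(F)G)\le2m\|h\|_\infty$ and $\|N\|_1\le3m$.

Let $\mathcal N$ be convolution by $N$ on two-sided sequences, and extend one-sided sequences by zero. Put $\sigma(w)=\sum_{t\ge0}F^{*t}H^*w(t)$. The isometry in Lemma 4 gives
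$$\xi(t)=F^*\xi(t+1)+H^*w(t),\qquad v(t)=G^*\xi(t+1)+J^*w(t).$$
Iterating these identities shows that every bounded silent $w$ satisfies
$$\sigma(w)=0,\qquad \mathcal N\mathcal N^*w=w.\tag{7}$$

Let $(\Theta_t)_{t\in\mathbb Z}$ be the convolution kernel of $\mathcal N\mathcal N^*$. For $t\ge0$,
$$\Theta_t=N_tJ^*+E(G)_t.\tag{8}$$
The Hankel matrix of $(\Theta_{t+1})_{t\ge0}$ has rank at most $m$ and norm at most one. Also $\Theta_{-t}=\Theta_t^*$ and $\|\Theta_0\|_F\le\operatorname{tr}\Theta_0=m$. The argument for (4) therefore gives $\sum_{t\in\mathbb Z}\|\Theta_t\|_F\le5m$.

Let $Q'=(\delta_t-\Theta_t)_{t\ge0}$. If $r$ is admissible, its extension by zero is equivalent to some $w$ with values in $\Delta$. By (7),
$$\sum_{t\le T}Q'_tr(T-t)=((I-\mathcal N\mathcal N^*)r)(T)=((I-\mathcal N\mathcal N^*)w)(T).$$
Thus $[Q']\le1+5m$.

Define $\operatorname{cost}(Y)$ as the infimum of $[Q]$ over complex filters $Q$ such that the columns of $Q-E(Y)$ have silent real and imaginary parts. This function is subadditive. The columns of $(N_tJ^*)_t$ are silent, so by (8), adding $Q'$ to the real part of any filter allowed in $\operatorname{cost}(G)$ gives a filter with property 1. It remains to prove
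$$\operatorname{cost}(G)\lesssim m\mathcal L^{3/2}.\tag{9}$$

**Lemma 5.** *For a summable sequence $L$ of $m\times m$ matrices, let $Y_L=\sum_{i\ge0}F^iYL_i^*$. Then*
$$\operatorname{cost}(Y_L)\le\|N*L\|_1\,b(Y).$$
*In particular, $\operatorname{cost}(Y)\le3m\,b(Y)$.*

**Proof.** Put $\Omega=N*L$ and $Q_t=\sum_{s\ge0}\Omega_{t+s+1}Y^*F^{*s}H^*$. Expand $\Omega_{t+s+1}=\sum_iN_{t+s+1-i}L_i$. The terms with $i\le s$ sum to $E(Y_L)_t$. Those with $i>s$ form the convolution of $N$ with a one-sided sequence, so they have silent columns.

For admissible $r$, extended by zero to negative times,
$$\sum_{t\le T}Q_tr(T-t)=\sum_{n\ge0}\Omega_{n+1}Y^*\sigma\big(r(T-n),\dots,r(T),0,\dots\big).$$
By admissibility and (7), each argument of $\sigma$ can be replaced by a sequence $w$ with $|w(t)|\le1$. Then $|Y^*\sigma(w)|\le b(Y)$, so $[Q]\le\|\Omega\|_1b(Y)$. ∎

Lemma 5 already gives $\operatorname{cost}(G)\le6m^2$. To obtain (9), we split $G$ into pieces and choose a separate $L$ for each.

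### 4.3 Splitting the spectrum

The first lemma constructs a filter that reproduces $Y$ and is concentrated near its frequencies.

**Lemma 6.** *Suppose the columns of $Y$ lie in an $F$-invariant subspace with spectrum contained in $\Lambda$, and all gaps in $\Lambda$ are at most $\eta$. There is a sequence $L_t=Y_0^*F_0^tY_0$, with the spectrum of $F_0$ contained in $\Lambda$, such that*
$$Y_L=Y,\qquad\|\hat L\|_\infty\le2,\qquad\|L\|_2^2\le2m\eta,\qquad\|\hat L(\omega)\|\le\frac{2m\eta}{\operatorname{dist}(\omega,\Lambda)}\quad(|\omega|=1).$$

**Proof.** Restrict to the reachable subspace of $(F,Y)$, on which $\Gamma=\sum_iF^iYY^*F^{*i}$ is invertible. Put $F_0=\Gamma^{-1/2}F\Gamma^{1/2}$ and $Y_0=\Gamma^{-1/2}Y$. Their Gramian is $I$, so $Y_L=Y$ and $F_0F_0^*+Y_0Y_0^*=I$.

For $R=(I-\bar\omega F_0)^{-1}$, this identity becomes $RY_0Y_0^*R^*=R+R^*-I$. Take traces in both identities, and use $\|F_0\|_F^2\ge\sum_a|a|^2$, where $a$ runs over the eigenvalues of $F_0$. This gives
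$$\|Y_0\|_F^2\le2m\eta,\qquad\|RY_0\|_F^2=\sum_a\frac{1-|a|^2}{|\omega-a|^2}.$$
Since $\hat L=Y_0^*RY_0$, the last bound of the lemma follows. Also $\hat L\hat L^*=\hat L+\hat L^*-L_0$. Hence $\|I-\hat L\|_\infty\le1$, and integration gives $\|L\|_2^2=\operatorname{tr}L_0=\|Y_0\|_F^2$. ∎

The second lemma will cancel the long tail of $N*L$. It uses the determinant argument familiar from least squares (Lai and Wei, 1982).

**Lemma 7.** *Let $T\ge m^2$. Let $X_0,\dots,X_{2T-1}$ be matrix sequences with $m$ columns and $\|X_t\|_1\lesssim m$. Suppose all their columns lie in one space of dimension $n\le3m$. Then there are $t<2T$ and $m\times m$ matrices $K_1,\dots,K_t$ with*
$$\|K\|_2^2\lesssim\frac{n\mathcal L}{T},\qquad\Big\|X_t-\sum_{i=1}^tX_{t-i}K_i\Big\|_1\lesssim\sqrt{n\mathcal L}.$$

**Proof.** By John's ellipsoid theorem, the space has a Hermitian norm between $\|\cdot\|_1$ and $\sqrt n\|\cdot\|_1$. Regard each $X_t$ as an operator from $\mathbb C^m$ into this space. Every such operator satisfies $\|X\|_1\le\sqrt m\|X\|_{\rm HS}$ and $\|X\|_{\rm HS}\le\sqrt{mn}\|X\|_1$, where HS denotes the Hilbert–Schmidt norm.

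Put $S_t=(T/m)I+\sum_{s<t}X_sX_s^*$. Then
$$\sum_{t=T}^{2T-1}\log\det(I+X_t^*S_t^{-1}X_t)=\log\frac{\det S_{2T}}{\det S_T}\lesssim n\mathcal L .$$
Since $n\mathcal L/T\lesssim1$, some $t$ has $\operatorname{tr}(X_t^*S_t^{-1}X_t)\lesssim n\mathcal L/T$.

Take $K_i=X_{t-i}^*S_t^{-1}X_t$. The remainder is $Z=(T/m)S_t^{-1}X_t$, and
$$\|K\|_2^2+(m/T)\|Z\|_{\rm HS}^2=\operatorname{tr}(X_t^*S_t^{-1}X_t).$$
Both bounds follow. ∎

**Proposition 8.** *Estimate (9) holds, and hence so does Theorem 1.*

**Proof.** Let $\Sigma$ be the spectrum of $F$, and put $M=(2m)^8$. An eigenvalue has *level* $j$ if $M^{-j-1}<\varepsilon_a\le M^{-j}$. The eigenvalues of level at most $6$ form the *top tile*. For each $j\ge7$, cut the circle into $M^{j-5}$ equal half-open arcs. The eigenvalues of level $j$ whose arguments lie in one arc form a *tile*.

Discard empty tiles, order the rest by decreasing level, and set
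$$\chi_\tau=(1-\beta_\tau)\prod_{\tau'\text{ before }\tau}\beta_{\tau'} .$$
These functions sum to $1-\beta_\Sigma$, and $\beta_\Sigma(F)=0$. Thus $G=\sum_\tau\chi_\tau(F)G$.

In Steps 1–3, fix a tile $\tau$ of level $j\ge7$, and let $\zeta$ be the midpoint of its arc. Put
$$\varepsilon=M^{-j},\qquad \ell=M^{5-j},\qquad d=M^{j-3},\qquad T=M^{j+2},\qquad \theta=M^{-j-3}.$$
Every point of $\tau$ is within $4\ell$ of $\zeta$.

*Step 1: localizing $\chi_\tau(F)G$.* Define
$$\Lambda_1=\{a\in\Sigma:\ \varepsilon/M<\varepsilon_a\le M^2\varepsilon,\ |a-\zeta|\le6\ell\},\qquad n_1=|\Lambda_1|\ge1.$$
Call an eigenvalue *fast* if its gap exceeds $M^2\varepsilon$. Call it *far* if it is not fast and $|a-\zeta|>6\ell$.

By (2), the first $M^{j-1}$ Taylor terms of $1-\beta_\tau$ have a sum of sup norm at most $\sqrt{2m/M}$. Delete them, and use (3) to replace the factor $\omega^{M^{j-1}}$ in the remainder by a multiple of $\beta_{\rm fast}$. The additional error is $O(m/M)$.

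Also $\|(1-\beta_\tau)(1-\beta_{\rm far})\|_\infty\lesssim m/M$. Indeed, (2) bounds the first factor when $|\omega-\zeta|\ge5\ell$, and the second otherwise. All eigenvalues of level above $j$ already occur in the product defining $\chi_\tau$.

Consequently, there is $h$, divisible by $\beta_{\Sigma\setminus\Lambda_1}$, with $\|h-\chi_\tau\|_\infty\lesssim\sqrt{m/M}$. Put $Y=h(F)G$. By Lemma 5 and (4),
$$\operatorname{cost}(\chi_\tau(F)G-Y)\lesssim m^2\sqrt{m/M}\lesssim1.\tag{10}$$
Since $\beta_{\Lambda_1}(F)Y=0$, estimates (3) and (4) give
$$b(F^kY)\lesssim m\min\{1,\ mM/(k\varepsilon)\}.\tag{11}$$

Split the sum defining $b(Y)$ at times $d$ and $T$.

- For $t<d$, write $Y=((1-\beta_{\Lambda_1})h)(F)G$. By (2) and (5), these terms contribute $O(\sqrt{d\,m^2M^2\varepsilon})=O(1)$.
- For $d\le t<T$, Cauchy–Schwarz and the second bound in (4) give $O(\sqrt{n_1\mathcal L})$.
- For $t\ge T$, estimate (11) gives $O(1)$.

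Therefore
$$b(Y)\lesssim\sqrt{n_1\mathcal L}.\tag{12}$$

*Step 2: approximating the tails.* Apply Lemma 6 to $Y$ and $\Lambda_1$, with $\eta=M^2\varepsilon$, and put $\Omega=N*L$. Then
$$\Omega_t=\begin{bmatrix}H&JY_0^*\end{bmatrix}\begin{bmatrix}F&GY_0^*\\0&F_0\end{bmatrix}^t\begin{bmatrix}0\\Y_0\end{bmatrix}.\tag{13}$$
The spectrum of this realization consists of $\Sigma$ and at most $n_1$ further points from $\Lambda_1$. Since $\hat N$ is isometric, $\Omega$ satisfies the three bounds on $L$ in Lemma 6.

Let $\mathcal R=\{a:\varepsilon_a\le M^4\varepsilon,\ |a-\zeta|\le8\ell\}$. There is $h'$, divisible by $\beta_{\Sigma\setminus\mathcal R}$, with
$$\|h'\|_\infty\lesssim1,\qquad\|(\omega^d-h')\hat\Omega\|_\infty\lesssim m/M.\tag{14}$$
To construct it, apply (3) to the eigenvalues with gap above $M^4\varepsilon$. Then multiply by the Blaschke product of the remaining eigenvalues outside $\mathcal R$. By (2), this last product is $1+O(m/M)$ for $|\omega-\zeta|\le7\ell$. Elsewhere on the circle, $\|\hat\Omega(\omega)\|\lesssim m/M$.

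Call $a\in\Sigma\cap\mathcal R$ *deep* if $\varepsilon_a\le\theta$. Let $\nu(a,s)$ count the eigenvalues of $F$ within distance $s$ of $a$. Choose a deep eigenvalue $a_\star$ maximizing $\nu(\cdot,\theta)$, and let $\Lambda_\star$ consist of the deep eigenvalues within $2\theta$ of it. If there are no deep eigenvalues, take $\Lambda_\star=\emptyset$ and $a_\star=0$. Put
$$\Lambda_2=(\Sigma\cap\mathcal R)\setminus\Lambda_\star,\qquad n_2=|\Lambda_2|\ge n_1.$$
Define
$$\Omega'=(\beta_{\Lambda_\star}h')\cdot\Omega,\qquad\Omega''=((1-\beta_{\Lambda_\star})h')\cdot\Omega,\qquad X_t=\omega^t\cdot\Omega'+a_\star^t\Omega''.$$

For $a\in\Lambda_\star$ and $|\omega|=1$, we have $|\omega-a_\star|\,\varepsilon_a/|\omega-a|\le3\theta$. Thus (2) gives $\|(\omega^t-a_\star^t)(1-\beta_{\Lambda_\star})\|_\infty\le6tm\theta$. Together with (4), (14) and $T\theta=1/M$, this yields
$$\|\omega^{t+d}\cdot\Omega-X_t\|_1\lesssim m^2/M\qquad(t<2T).\tag{15}$$

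The columns of all the sequences $\omega^t\cdot\Omega'$ lie in one space of dimension at most $n_1+n_2$. Those of $\Omega''$ span dimension at most $n_1$, because of the right factor $Y_0$ in (13). Also $\|X_t\|_1\lesssim m$ by (4). Hence Lemma 7 applies with $n\le3n_2$.

We also need the beginning of $\Omega$ to be small. By (2), (5) and Lemma 6, the quantities $\sqrt d\,\|\Omega\|_2$, $\sqrt d\,\|\Omega'\|_2$ and $\sqrt T\,\|\Omega''\|_2$ are all $O(m/\sqrt M)$. By (4) and Cauchy–Schwarz, $\sum_{d\le t<2T}\|\Omega'_t\|_F\lesssim\sqrt{n_2\mathcal L}$. Using (15) at $t=0$, we obtain
$$\sum_{t<d+2T}\|\Omega_t\|_F\lesssim\sqrt{n_2\mathcal L}.\tag{16}$$

*Step 3: cancelling the tail.* Take $t$ and $K$ from Lemma 7, and set the other coefficients of $K$ to zero. Then $\|K\|_1\lesssim\sqrt{n_2\mathcal L}$.

By (15) and Lemma 7, the tail of $\Omega*(\delta-K)$ from time $t+d$ has 1-norm $O(\sqrt{n_2\mathcal L})$. Its earlier part satisfies the same bound, by (16) and $\|\Omega*K\|_2\le2\|K\|_2$. Thus
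$$\|N*L*(\delta-K)\|_1\lesssim\sqrt{n_2\mathcal L}.\tag{17}$$

Now $Y=Y_L=Y_{L*(\delta-K)}+(Y_K)_L$. By (11),
$$b(Y_K)\le\|K\|_2\Big(\sum_kb(F^kY)^2\Big)^{1/2}\lesssim\sqrt{\frac{m\mathcal L}{T}\cdot\frac{m^3M}{\varepsilon}}=m^2\sqrt{\mathcal L/M}.$$
Since $\|\Omega\|_1\lesssim m$, Lemma 5 gives $\operatorname{cost}((Y_K)_L)\lesssim1$. Apply Lemma 5 to the other term as well, using (12) and (17). With (10), this proves
$$\operatorname{cost}(\chi_\tau(F)G)\lesssim\mathcal L\sqrt{n_1n_2}.\tag{18}$$

For the top tile, use the same argument with
$$j=6,\quad \Lambda_1=\tau,\quad h=\chi_\tau,\quad \eta=1,\quad d=0,\quad h'=1,\quad\Lambda_\star=\emptyset,\quad\Lambda_2=\Sigma.$$
Its gaps exceed $\varepsilon/M$, so (11) holds. All sums over $t<d$ are empty, and (10), (14) and (15) hold without error. The resulting cost is $O(m\mathcal L)$.

*Step 4: summing over the other tiles.* At each level, a given eigenvalue lies in the region $\mathcal R$ of $O(1)$ tiles. It belongs to $\Lambda_1$ at no more than three levels. Hence $\sum_\tau n_1\lesssim m$.

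For $n_2$, we use a doubling argument as in the heavy-path decomposition of Sleator and Tarjan (1983). An eigenvalue $a$ lies in $\mathcal R$ without being deep at no more than seven levels. Suppose instead that it is deep and outside $\Lambda_\star$ for a tile of level $j$. The discs of radius $\theta$ about $a$ and $a_\star$ are disjoint, and both lie within $17\ell\le M^{6-j}$ of $a$. By the choice of $a_\star$,
$$\nu(a,M^{6-j})\ge2\,\nu(a,M^{-3-j}).$$
Since $1\le\nu\le m$, this happens at most $\log_2m$ times in each residue class of $j$ modulo $9$. Hence $\sum_\tau n_2\lesssim m\mathcal L$.

Summing (18) and applying Cauchy–Schwarz gives $\operatorname{cost}(G)\lesssim m\mathcal L^{3/2}$. ∎

## 5. Examples and Discussion

The inflation must grow linearly with $m$, even for a very simple plant.

**Theorem 9.** *Let $\mathsf{LS}_{\mathcal Y}$ be the unlifted system $x^+=u$ on $\mathcal X=\mathcal U=[-1,1]^m$. There is a system $\mathsf{LS}_{\mathcal Z}$ satisfying Assumption 1, with $m$ added observables, such that $\mathcal B[\mathsf{LS}_{\mathcal Y}]\subseteq\mathcal B[\mathsf{LS}_{\mathcal Z}]$, but $\mathsf{LS}_{\mathcal Y}\preceq\mathsf{LS}_{\mathcal Z}^\lambda$ requires $\lambda\ge(m-2)/4$.*

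**Proof.** Use states $(x,p)\in\mathbb R^{2m}$, lifting $x\mapsto(x,0)$, and dynamics
$$x_1^+=p_1+w_1,\qquad x_i^+=u_i-p_i+w_i\ \ (i\ge2),\qquad p^+=w'.$$
Take
$$W=\Big\{(w,w'):\ \sum_i|w_i|\le1,\ \ |w_1'|\le1,\ \ |w_i'-w_{i-1}|\le2/m^2\ \ (i\ge2)\Big\}.$$
Matching $x^+=u$ means that $w_1=u_1-p_1$ and $w_i=p_i$ for $i\ge2$.

Given the whole input sequence, choose $w_1'(t)=u_1(t+1)$ and $w_i'=w_{i-1}$ for $i\ge2$. Then $w_i(t)$ equals $u_1(0)$ at $t=i-1$ and is zero otherwise. This proves containment.

Now suppose that simulation holds with disturbance set $sW$, where $s=1+2\lambda$. At each time, choose $u_1(t)=\pm1$ with $|u_1(t)-p_1(t)|\ge1$, and use (1) to obtain a matching successor. Then $|w_1(t)|\ge1$ for all $t$, and $|w_i(t)-w_{i-1}(t-1)|\le2s/m^2$ for $i\ge2$ and $t\ge1$. At time $m-1$,
$$s\ge\sum_{i=1}^m|w_i(m-1)|\ge m-\frac{2s}{m^2}\sum_{i=1}^m(i-1)\ge m-s .$$
Thus $s\ge m/2$. ∎

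Neither restriction on $\mathsf{LS}_{\mathcal Y}$ in Corollary 3 can simply be dropped.

- **Exits.** On $\mathcal X=[-1,1]$, the systems $x^+=k$ and $x^+\in[2,3]$ have the same behavior for $k>3$, since behaviors omit the exit point. Simulating the first by the second requires $\lambda\ge k-3$.
- **Nonlinear lifted dynamics.** On $\mathcal X=[-k,k]$, lift both systems by $x\mapsto(x,0)$. Let the first have $|x^+|\le k|p|$ and $p^+=1$. Let the second have $x^+=kp+w$ and $p^+=w'$, with $W=[-1,1]^2$. Containment holds by choosing $p(t)=x(t+1)/k$ in the second system. Simulation requires $1+2\lambda\ge k$, since the state chosen at time one must allow every next output in $[-k,k]$.

Finally, consider the Duffing example of Aspeel and Ozay (2024):
$$x^+=x+0.1v,\qquad v^+=0.95v+0.1(2x-2x^3+u),$$
with $|x|\le2$, $|v|\le3$ and $|u|\le50$. If $|x+0.1v|>2$, the state exits at the next step. Otherwise an input of size at most $40.5$ brings the velocity to zero, and the state can then be held fixed. So $\kappa\le2$. By Theorem 2, every affine model satisfying Assumption 1 that reproduces the finite traces of this system simulates it after inflation by $c(m)+2$, whatever lifting is used.

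## 6. Conclusion and Future Directions

For affine lifted models with bounded, full-dimensional disturbance polytopes, simulation is complete up to an inflation that is nearly linear in the number of added observables. Behavior containment suffices for non-blocking unlifted or affine systems that stay in their domain, and covering suffices for every non-blocking system of finite exit depth.

Three questions remain open. The upper and lower bounds differ by a factor $\log^{3/2}m$. We do not know whether the additive term $\kappa$ is necessary. The proof establishes the existence of a refinement map, and computing one efficiently is a separate problem.
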